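# Universal Switching FIR Filtering Beyond Squared Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under squared error, a universal filter can follow the best switching finite-impulse-response (FIR) filter for every bounded signal at a logarithmic cost per switch. We ask what happens when the error is raised to another power $p\ge1$. For Gaussian noise, we determine the minimax regret up to constant factors for every $p\neq2$ and every number of switches. For a signal of length $n$, both the ordinary and the adaptive regret have order $n^{(p-2)/(2p-2)}$ if $p=4,6,\ldots$, order $n(\log\log n/\log n)^p$ if $p>1$ is not an even integer, and order $n\sqrt{\log\log n\,\log\log\log n}/\log n$ for absolute error. Thus the square is the only power with logarithmic regret. Causal filters with nearly linear running time attain these rates, and the lower bounds hold for arbitrary noncausal estimators. If only the noise variance is known and the signal may exceed the noise standard deviation, the regret is linear for every $p\ne2$.**

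***Index Terms*—Absolute error, adaptive regret, FIR filtering, minimax lower bound, moment matching, universal filter.**

## I. Introduction

A universal filter causally estimates an arbitrary bounded signal from noisy samples. It is judged by its regret, the excess of its loss over that of the best FIR filter for that signal. Moon and Weissman [1] obtained regret $O(\log n)$. Moon [2] let the reference filter switch and bounded the adaptive regret of [4] by $O(\log^2n)$. Garber and Hazan [3] obtained adaptive regret $O(\log n)$.

All three works use an unbiased estimate of the unobservable loss, obtained by expanding a square. Had the clean signal been revealed after each step, the choice of loss would matter little, since gradient descent gives regret $O(\sqrt n)$ for any convex Lipschitz loss [10]. Is the square only a convenience in filtering too?

We show that it is essential. Let the loss be $|x_t-\hat X_t|^p$, let the noise be Gaussian, and let the reference use $m$ FIR filters on consecutive segments. The minimax regret is then of order $n\rho_p(n/m)$, where

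$$
\rho_p(L)=\begin{cases}
\dfrac{\sqrt{\log\log L\cdot\log\log\log L}}{\log L}, & p=1,\\[2mm]
\left(\dfrac{\log\log L}{\log L}\right)^{p}, & p>1\text{ not an even integer},\\[2mm]
L^{-p/(2p-2)}, & p=4,6,8,\ldots
\end{cases}\tag{1}
$$

For $L<100$ we set $\rho_p(L)=\rho_p(100)$. The lower bound already holds against one-tap filters. It therefore also gives the exact order of the remainder in a James–Stein type oracle inequality for bounded normal means under these losses.

Sivaramakrishnan and Weissman [5] proved asymptotic optimality of noncausal denoisers for general losses and known channels. Mukherjee, Brown and Rusmevichientong [6] used Hermite risk estimates to tune linear shrinkage under check loss. Their target is a future observation whose own noise smooths the loss, which excludes our setting. The combination of polynomial approximation and moment matching, including the special role of even powers, comes from the work of Lepski, Nemirovski and Spokoiny [7] and Cai and Low [8] on estimating norms.

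Those results do not determine the regret. A nonlinear filter may beat every FIR filter without being able to estimate their losses, and under absolute error the Bayes rule is linear only for Gaussian priors [9]. Indeed, $\rho_1(n)$ is of smaller order than $\log\log n/\log n$, the accuracy with which the average loss of even the zero filter can be estimated [8]. Our lower bounds therefore need indistinguishable bounded priors for which nonlinear processing also gains almost nothing.

Section II fixes the setting. Section III gives the filters and proves the rates. Section IV treats bounded noise of which only the variance is known.

## II. Notation and Problem Setting

### A. Notations

We observe $Y_t=x_t+N_t$ for $2-d\le t\le n$, where $x_t\in\mathcal D=[-K,K]$ is deterministic and $d$ is the filter order. Outside Section IV, the $N_t$ are i.i.d. Gaussian with mean zero and known variance, which we scale to one. We write $Z$ for a standard normal variable and $\phi$ for its density.

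Bold letters denote windows, as in $\mathbf Y_t=[Y_t,\ldots,Y_{t-d+1}]^T$. The first entry of a generic window $\mathbf x$ is $x$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ denotes Euclidean projection. Positive constants $c,C$ depend only on $p,d,K$ and may change between occurrences.

A *rule* is a map $g:\mathbb R^d\to\mathbb R$, and its risk is
$$\Lambda(g)=\Lambda(g,\mathbf x)=E|x-g(\mathbf x+\mathbf N)|^p .$$
We identify $\mathbf u\in\mathbb R^d$ with the rule $\mathbf y\mapsto\mathbf u^T\mathbf y$. Then
$$\Lambda(\mathbf u,\mathbf x)=\psi_{\|\mathbf u\|}(x-\mathbf u^T\mathbf x),\qquad \psi_r(s)=E|s-rZ|^p. \tag{2}$$
Since $\psi_r(s)\ge r^pE|Z|^p\ge(r/2)^p$, optimal FIR filters lie in $\mathcal U=\{\|\mathbf u\|\le2K\}$. On $\mathcal U$ the risk is convex, bounded and Lipschitz, uniformly in $\mathbf x$.

### B. Problem Setting

The regret of a filter $\{\hat X_t(Y^t)\}$ on an interval $I\subseteq[1,n]$ is
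$$R(I)=\sum_{t\in I}E|x_t-\hat X_t|^p-\min_{\mathbf u\in\mathbb R^d}\sum_{t\in I}\Lambda(\mathbf u,\mathbf x_t).$$
We use the three criteria of [2]. The ordinary regret is $R(n)=R([1,n])$, and the adaptive regret is $R_{\rm A}(n)=\max_IR(I)$. The switching regret $R(n,m)$ is the maximum of $\sum_iR(I_i)$ over partitions of $[1,n]$ into at most $m$ intervals.

## III. Main Results

### A. Two Preliminary Lemmas

We use three classical facts [13], [14]. The first two concern uniform approximation of $f$ on a fixed interval by polynomials of degree $k$.

- **(J1)** If $f^{(j)}$ is Hölder continuous with exponent $\alpha\in(0,1]$, the error is $O(k^{-j-\alpha})$ times the Hölder constant.
- **(J2)** For $1\le j\le k/2$, the error is at most $(C/k)^j\sup|f^{(j)}|$, where $C$ depends only on the interval.
- **(B)** A polynomial of degree $N$ bounded by 1 on $[-1,1]$ has modulus at most $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^N\le\exp(N\sqrt{2|\zeta-1|})$ at $\zeta\in\mathbb C$.

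*Definition 1:* For a continuous $F$ on $\mathcal D^d$, let ${\rm err}(F)$ be its uniform distance from the polynomials of degree at most $k$. Let $\mathsf PF$ be a best approximant plus the constant ${\rm err}(F)$, so that
$$0\le\mathsf PF-F\le2\,{\rm err}(F).$$
For a polynomial $P$, let $\hat P(\mathbf y)=EP(\mathbf y+\mathrm i\mathbf N')$, where $\mathbf N'$ is an independent standard normal vector. This replaces powers by Hermite polynomials.

*Lemma 1:* If $P$ has degree at most $k$ and $|P|\le1$ on $\mathcal D^d$, then $E\hat P(\mathbf Y_t)=P(\mathbf x_t)$ and $E\hat P(\mathbf Y_t)^2\le(Ck)^k$.

*Proof:* Rotation invariance of $N+\mathrm iN'$ gives $E(x+N+\mathrm iN')^j=x^j$, which proves the first claim. By (B) in each variable and Cauchy's estimates, the absolute coefficients of $P$ sum to at most $C^k$. Hence
$$E\hat P(\mathbf Y_t)^2\le C^{2k}E(1+\|\mathbf Y_t\|+\|\mathbf N'\|)^{2k}\le(Ck)^k.\qquad∎$$

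*Remark:* For $p=2$, applying this construction to $\Lambda(\mathbf u,\cdot)$ gives the estimated loss of [1], [2], up to an additive constant.

*Lemma 2:* Let $k$ be large and $\mathbf u\in\mathcal U$.

a) For every $p\ge1$, ${\rm err}(\Lambda(\mathbf u))\le Ck^{-p}$.

b) For $p=1$, ${\rm err}(\Lambda(\mathbf u))\le Ck^{-2}/\|\mathbf u\|$. Moreover, there is a constant $C_1$ such that ${\rm err}(\Lambda(\mathbf u))\le C/(k\log k)$ whenever
$$\|\mathbf u\|\ge r_0\triangleq C_1k^{-1}\sqrt{\log\log k}.$$

c) For $p=1$, put $T=\sqrt{\log k}$, $\gamma=\phi(T)/T$ and $g^*(\mathbf y)=T^{-1}{\rm sign}(y)1\{|y|>T\}$. Then ${\rm err}(\Lambda(g^*))\le C/k$ and
$$\Lambda(g^*,\mathbf x)-|x|\le\gamma\,(12/T-|x|).$$

*Proof:* By (2), in a) and b) it suffices to approximate $\psi_r$ on a fixed interval.

a) The derivative of $|s|^p$ of order $j=\lceil p\rceil-1$ is globally Hölder with exponent $p-j$. Convolution preserves this, so (J1) applies.

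b) We have $\psi_r''(s)=2\phi(s/r)/r$, and (J2) gives the first bound. Fourier inversion gives $|\phi^{(j)}|\le E|Z|^j\le j^{j/2}$. So (J2) with $j+2$ derivatives bounds the error by
$$\frac{2C}{k}\cdot\frac{C}{kr}\left(\frac{C\sqrt j}{kr}\right)^j .$$
Take $j=\lceil\log\log k\rceil$, and choose $C_1$ so that $kr_0\ge eC\sqrt j$.

c) The risk is $\sum_{v\in\{0,\pm1/T\}}|x-v|\Pr(g^*=v)$. It is Lipschitz in $x$, uniformly in $k$, so (J1) applies. By symmetry, let $x\ge0$. If $x\ge1/T$, then
$$\Lambda(g^*)-x=-T^{-1}\Pr(T-x<Z\le T+x)\le-\gamma x.$$
If $x<1/T$, then $\Lambda(g^*)-x\le2T^{-1}\Pr(Z>T-1/T)\le11\gamma/T$. ∎

### B. Algorithms and Complexity

**1) Block aggregation.** When $p$ is not even, the filter takes a parameter $L$, which will be $n/m$. If $L$ is below a sufficiently large constant, it outputs zero. Otherwise set
$$k=\left\lfloor\frac{\log L}{5\log\log L}\right\rfloor,\qquad b=\lceil k^{p+1}\rceil,$$
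and let $\mathcal N$ be a $1/b$-net of $\mathcal U$ of size $k^{O(1)}$.

As in [2], we divide time into blocks, here of length $b$. The filter outputs zero at the first $d-1$ positions of each block. We call the other positions *interior*; their windows lie inside the block. Let $\langle F\rangle_i$ be the average of $F(\mathbf x_t)$ over the interior of block $i$.

An *aggregator* has $k^{O(1)}$ candidates $g$. Each has a *score* $P_g$, a polynomial of degree at most $k$ bounded by $C$ on $\mathcal D^d$. Let $f_i(g)$ be the interior average of $\hat P_g(\mathbf Y_t)$. The aggregator maintains a probability vector by
$$w_{i+1}=\Pi\big(w_i-L^{-1/2}\omega_if_i\big),$$
where the *activity* $\omega_i\in[0,1]$ depends only on earlier blocks. If its candidates are rules, its output on block $i$ is $\sum_gw_i(g)g(\mathbf Y_t)$.

Over any $\ell$ consecutive blocks, the gradient descent inequality [10] gives
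$$\sum_i\omega_i\big(w_i^Tf_i-f_i(g)\big)\le\sqrt L+\frac1{2\sqrt L}\sum_i\|f_i\|^2 .$$
The vector $f_i$ is independent of earlier blocks, and $E\|f_i\|^2\le L^{1/5+o(1)}$ by Lemma 1. Thus, for every candidate $g$,
$$E\sum_i\omega_i\Big\langle\sum_{g'}w_i(g')P_{g'}-P_g\Big\rangle_i\le\Delta\triangleq\sqrt L+\ell L^{-1/4}.\tag{3}$$

**2) The filter for non-even $p>1$.** Run one aggregator with candidates $\mathcal N$, scores $\mathsf P\Lambda(\mathbf u)$ and activity 1.

**3) The filter for $p=1$.** Run three aggregators.

- The *selector* has activity 1 and two candidates, with scores $\mathsf P|x|$ and $25/T$. Denote their weights by $1-q_i$ and $q_i$.
- The *strong-signal* aggregator has activity $q_i$, candidates $\mathcal N\cup\{g^*\}$ and scores $\mathsf P\Lambda(g)$.
- The *weak-signal* aggregator has activity $1-q_i$. Its candidates are $\mathbf 0$, with score 0, and all $\mathbf u\in\mathcal N$ with $\|\mathbf u\|\ge2r_0$, with score $\mathsf P\bar D(\mathbf u)$, where
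$$\bar D(\mathbf u)=\Lambda(\mathbf u)-2\Lambda(\lambda\mathbf u)+\Lambda(2\lambda\mathbf u),\qquad\lambda=r_0/\|\mathbf u\|.$$

The filter outputs $q_i$ times the strong-signal output plus $1-q_i$ times the weak-signal output.

**4) The filter for even $p\ge4$.** Run a separate copy on each residue class of $t$ modulo $d$, and renumber its times $1,2,\ldots$. The windows seen by one copy are independent. The risk $\Lambda$ is now a polynomial in $(\mathbf u,\mathbf x)$, so $\ell_t(\mathbf u)=\hat\Lambda(\mathbf u,\mathbf Y_t)$ is unbiased for $\Lambda_t(\mathbf u)=\Lambda(\mathbf u,\mathbf x_t)$.

Put $\alpha=p/(2p-2)$, $\eta_j=2^{-j(1-\alpha)}$, $S(z)=3z^2-2z^3$ and $\mathbf w^{(0)}_t=\mathbf 0$. For $1\le j\le\lceil\log_2n\rceil$, compute
$$
\begin{aligned}
\mathbf w_t^{(j)}&=S(z^{(j)}_t)\,\mathbf v_t^{(j)}+\big(1-S(z^{(j)}_t)\big)\mathbf w_t^{(j-1)},\\
\mathbf v^{(j)}_{t+1}&=\Pi_{\mathcal U}\big(\mathbf v_t^{(j)}-t_j^{-\alpha}\nabla\ell_t(\mathbf v_t^{(j)})\big),\\
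z^{(j)}_{t+1}&=\Pi_{[0,1]}\big(z^{(j)}_t-\eta_j[\ell_t(\mathbf v_t^{(j)})-\ell_t(\mathbf w_t^{(j-1)})]\big).
\end{aligned}
$$
Here $t_j\in\{1,\ldots,2^j\}$ is the position of $t$ in its dyadic block of length $2^j$, and all variables start at zero. The filter uses the coefficients $\mathbf w_t^{(j)}$ of the top level. The dyadic arrangement follows partition tree weighting [12], and the exponent $\alpha$ is familiar from uniformly convex optimization [11]. The link $S$ avoids a logarithmic cost of combining the levels.

For fixed $p,d,K$, this filter takes $O(n\log n)$ operations. The other two take $n(\log L)^{O(1)}$ operations once their polynomials are tabulated.

### C. Main Theorem

*Theorem 1:* Fix $d\ge1$, $K>0$ and $p\ge1$ with $p\ne2$. For all sufficiently large $n$ and all $1\le m\le n$,
$$c\,n\rho_p(n/m)\le\inf_{\hat{\mathbf X}}\sup_x R(n,m)\le C\,n\rho_p(n/m).$$
The minimax values of $R(n)$ and $R_{\rm A}(n)$ are both $\Theta(n\rho_p(n))$. The lower bounds remain true for noncausal estimators and one-tap reference filters.

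*Remark:* The regret per sample can tend to zero exactly when $m=o(n)$. For even $p$, one filter is optimal for all $m$. For other $p$, the choice $L=n^\epsilon$ is optimal for all $m\le n^{1-\epsilon}$, and that many switches change the regret only by a constant factor.

The lower bounds need three technical lemmas. For a symmetric probability law $G$ on $\mathcal D$, define
$$F_G(y,z)=\int(|x-z|^p-|x|^p)\,e^{xy-x^2/2}\,dG(x).$$
If $X\sim G$ and $Y=X+N$, then $E|X-g(Y)|^p-E|X|^p=EF_G(Z,g(Z))$. The best values over all rules and over linear rules are
$$\mathcal B(G)=E\min_zF_G(Z,z),\qquad\mathcal L(G)=\inf_{u\in\mathbb R}EF_G(Z,uZ).$$
Both lie in $[-K^p,0]$. We write $\pi_a=(\delta_a+\delta_{-a})/2$.

*Lemma 3:* Let $L=n/m$ and $\bar G=(G_0+G_1)/2$. Suppose the laws of $\lfloor L\rfloor$ i.i.d. noisy samples under $G_0$ and $G_1$ are within $\tau$ in total variation. Then every estimator satisfies
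$$\sup_x\frac{R(n,m)}n\ge\mathcal B(\bar G)-\frac{\mathcal L(G_0)+\mathcal L(G_1)}2+\tau\,\frac{\mathcal B(G_0)+\mathcal B(G_1)}2.\tag{4}$$
If $L$ is large and $G_0,G_1$ share their first $k=\lceil5\log L/\log\log L\rceil$ moments, one may take $\tau=1/L$.

*Proof:* Split $[1,n]$ into $m$ segments of length at most $\lfloor L\rfloor+1$. Independently on each segment, choose $G_0$ or $G_1$ by a fair coin and draw the signal i.i.d. from it. Set $x_t=0$ for $t\le0$. Measured relative to the zero filter, the expected reference loss per sample is at most $(\mathcal L(G_0)+\mathcal L(G_1))/2$.

Fix $t$. Observations outside its segment are independent of that segment, so we may condition on them. Let $\varphi_0,\varphi_1$ be the two densities of the other observations in the segment. Once these are fixed, the estimator is a rule $g(Y_t)$, and
$$\frac12\sum_{j=0,1}\varphi_jEF_{G_j}(Z,g(Z))\ge(\varphi_0\wedge\varphi_1)\mathcal B(\bar G)+\frac12\sum_{j=0,1}(\varphi_j-\varphi_{1-j})_+\mathcal B(G_j).$$
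Integrating and using $\mathcal B\le0$ gives (4).

Finally, expand $e^{xy-x^2/2}$ in Hermite polynomials and apply Cauchy–Schwarz. When $k$ moments agree, the one-sample densities have $L^1$ distance at most $2(\sum_{j>k}K^{2j}/j!)^{1/2}\le L^{-2}$. Total variation is subadditive over samples. ∎

*Lemma 4:* There are constants $c_0,C_0$ such that the following hold for all large $k$. In both parts, $\mu$ is a symmetric signed measure having the same moments of orders $0,\ldots,k$ as $\nu$.

a) If $\nu=\delta_0$ and $0<h\le K/2$, there is such a $\mu$ on $\{h\le|x|\le K\}$ with
$$\int(1+k|x|)^p\,d|\mu|\le C_0e^{C_0kh}.$$

b) Let $\nu$ be a symmetric signed measure on $[-s,s]$, where $ks\le c_0$. Suppose $|\nu|(\mathbb R)\le1$ and the moments of $\nu$ of orders $0,\ldots,\lfloor p\rfloor$ vanish. Then there is such a $\mu$ on $\mathcal D$ with
$$\int(1+|x|/s)^p\,d|\mu|\le C_0(ks)^{\lfloor p\rfloor+1-p}.$$

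*Proof:* Let $0\le h\le K/2$ and $A_h=\{h\le|x|\le K\}$. An even polynomial $Q$ of degree $2N$ is a polynomial of degree $N$ in $\zeta=(K^2+h^2-2z^2)/(K^2-h^2)$. Hence (B) gives
$$|Q(z)|\le e^{CN(h+|z|)}\sup_{A_h}|Q|,\qquad z\in\mathbb C.\tag{5}$$

Let $l\in\{k,k+1\}$ be odd, and put $q(x)=K\sin(l\arcsin(x/K))/(lx)$. This is an even polynomial of degree $l-1$, with $q(0)=1$ and $|q(x)|\le C/(1+k|x|)$ on $\mathcal D$. By (5) with $h=0$ and Cauchy's estimate, $|q(z)|\ge1/2$ on a disk $|z|\le c/k$.

For an even polynomial $P$ of degree at most $k$, put $\|P\|_h=\sup_{A_h}|P(x)|/(1+k|x|)^p$. Applying (5) to $Pq^{\lceil p\rceil}$ yields
$$|P(z)|\le Ce^{Ckh}\|P\|_h\qquad(|z|\le c/k).$$
In a), this gives $|\int P\,d\nu|\le Ce^{Ckh}\|P\|_h$. In b), we subtract the Taylor polynomial of degree $\lfloor p\rfloor$ and use Cauchy's estimates to obtain $|\int P\,d\nu|\le C(ks)^{\lfloor p\rfloor+1}\|P\|_0$.

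By the Hahn–Banach and Riesz theorems, each functional is represented by a measure $\mu$ on the stated set, with $\int(1+k|x|)^pd|\mu|$ at most the norm of the functional. Symmetrizing $\mu$ matches the odd moments. For b), finish with $1+|x|/s\le(1+k|x|)/(ks)$, taking $c_0\le1$. ∎

The next lemma describes priors with a narrow core and a small mass at $\pm a$. Fix $p>1$ and $0<a\le K$. For $\beta>0$ and a symmetric law $H$ with finite $p$th moment, put
$$F^\circ_{H,\beta}(y,z)=\int(|\xi-z|^p-|\xi|^p)\,dH(\xi)-\beta z\sinh(ay).$$
For a symmetric law $H'$ on $[-K/s,K/s]$, let $H'_s$ be its image under $\xi\mapsto s\xi$, and put
$$G(s,H',\beta)=(1-w)H'_s+w\pi_a,\qquad w=\frac{\beta e^{a^2/2}s^{p-1}}{pa^{p-1}}.$$

*Lemma 5:* Fix $a,\beta,H$. If $s\to0$ and $\int(1+|\xi|)^pd|H'-H|\to0$, then $G=G(s,H',\beta)$ satisfies, for each fixed $v$,
$$s^{-p}\mathcal B(G)\to E\min_zF^\circ_{H,\beta}(Z,z),\qquad s^{-p}EF_G(Z,svZ)\to EF^\circ_{H,\beta}(Z,vZ).$$
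Both limits are finite.

*Proof:* Constants here may depend on $a,\beta,H$. We have
$$s^{-p}F_G(y,sz)=(1-w)\int(|\xi-z|^p-|\xi|^p)e^{s\xi y-s^2\xi^2/2}dH'+ws^{-p}F_{\pi_a}(y,sz).$$
The exponential factor tends to 1 pointwise, and lies between $e^{-K|y|-K^2/2}$ and $e^{K|y|}$ on the support of $H'$. The last term tends to $-\beta z\sinh(ay)$, and by convexity is at least this limit. So the left side converges to $F^\circ_{H,\beta}(y,z)$. Convexity makes the convergence locally uniform in $z$.

Since $\int|\xi-z|^pdH'\ge|z|^p$, we also have
$$ce^{-K|y|}|z|^p-Ce^{K|y|}(1+|z|)\le s^{-p}F_G(y,sz)\le Ce^{K|y|}(1+|z|)^p.$$
As $p>1$, the minima over $z$ converge for each $y$ and are bounded in absolute value by $Ce^{C|y|}$. Dominated convergence gives both claims. ∎

*Proof of Theorem 1:* Steps 1–3 prove the upper bounds and Steps 4–6 the lower bounds.

**Step 1: Upper bound for non-even $p>1$.** We show that every interval satisfies
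$$R(I)\le C(|I|+L)\rho_p(L).\tag{6}$$
Taking $L=n/m$ and summing over segments bounds $R(n,m)$. Taking $L=n$ bounds $R_{\rm A}(n)$. For bounded $L$, (6) is trivial.

Let $I$ contain $\ell$ complete blocks. The incomplete blocks, the non-interior positions, and rounding the reference to some $\mathbf u\in\mathcal N$ together cost at most $C(b+|I|/b)$. On the interiors, convexity of the loss, (3) and Lemma 2a) bound the sum of the block-averaged regrets by $C\ell k^{-p}+\Delta$. Multiplying by $b$ gives (6), because $1/b$, $b/\sqrt L$ and $L^{-1/4}$ are all $O(\rho_p(L))$.

**Step 2: Upper bound for $p=1$.** Put $\rho=r_0/T=\Theta(\rho_1(L))$. As in Step 1, it suffices to bound the sum of the block-averaged regrets against any $\mathbf u\in\mathcal N$ by $C(\ell\rho+\Delta)$.

Write $D(g)=\Lambda(g)-|x|$, and define
$$\mathsf S[F]=E\sum_iq_i\langle F\rangle_i,\qquad\mathsf W[F]=E\sum_i(1-q_i)\langle F\rangle_i.$$
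Let $A_{\mathsf S}$ and $A_{\mathsf W}$ be the values of $E\sum_i\omega_i\langle\sum_gw_i(g)D(g)\rangle_i$ for the strong-signal and weak-signal aggregators. By convexity, the sum to be bounded is at most
$$\big(A_{\mathsf S}-\mathsf S[D(\mathbf u)]\big)+\big(A_{\mathsf W}-\mathsf W[D(\mathbf u)]\big).$$

Apply (3) to the two candidates of the selector. Since $0\le\mathsf P|x|-|x|\le1/T$, we get
$$\mathsf W[|x|]\le25\ell/T+\Delta,\qquad\mathsf S[24/T-|x|]\le\Delta.\tag{7}$$
Jensen's inequality and a shift of the time index give, respectively,
$$D(\mathbf v)\ge-\|\mathbf v\|\,\|\mathbf x\|\ \text{ for all }\mathbf v,\qquad\langle\|\mathbf x\|\rangle_i\le d\langle|x|\rangle_i+C/b.\tag{8}$$

*Strong-signal part.* Note that $\gamma=k^{-1/2}/(\sqrt{2\pi}\,T)$. If $\|\mathbf u\|\ge\gamma/(4d)$, Lemma 2b) gives ${\rm err}(\Lambda(\mathbf u))\le CTk^{-3/2}\le\rho$, so (3) with $g=\mathbf u$ suffices.

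Otherwise, apply (3) with $g=g^*$. For large $k$ we have $2\,{\rm err}(\Lambda(g^*))\le6\gamma/T$. Lemma 2c), (8) and (7) then give
$$A_{\mathsf S}-\mathsf S[D(\mathbf u)]\le\gamma\,\mathsf S\big[18/T-\tfrac34|x|\big]+C\ell/b+\Delta\le C(\ell\rho+\Delta).$$

*Weak-signal part.* For every nonzero candidate, convexity along the ray through $\mathbf u$ and (8) give
$$D(\mathbf u)\le\bar D(\mathbf u)=D(\mathbf u)-2D(\lambda\mathbf u)+D(2\lambda\mathbf u)\le(1+2\lambda)D(\mathbf u)+2r_0\|\mathbf x\|.\tag{9}$$
In particular, every score majorizes the corresponding $D$. By (7) and (8),
$$r_0\mathsf W[\|\mathbf x\|]\le C(\ell\rho+\Delta).$$
If $\|\mathbf u\|<2r_0$ or $\mathsf W[D(\mathbf u)]\ge0$, then (3) with $g=\mathbf 0$ gives
$$A_{\mathsf W}\le\Delta\le\mathsf W[D(\mathbf u)]+2r_0\mathsf W[\|\mathbf x\|]+\Delta.$$
Otherwise $\mathbf u$ is a candidate and $\mathsf W[D(\mathbf u)]<0$. Then (3), (9) and Lemma 2b) give
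$$A_{\mathsf W}\le\mathsf W[D(\mathbf u)]+2r_0\mathsf W[\|\mathbf x\|]+\frac{C\ell}{k\log k}+\Delta.$$
Since $1/(k\log k)\le\rho$, this proves (6) for $p=1$.

**Step 3: Upper bound for even $p\ge4$.** It suffices to treat one of the $d$ copies. The scalar inequality $y^p\ge z^p+pz^{p-1}(y-z)+c|y-z|^p$, together with $E|\mathbf v^T\mathbf Y_t|^p\ge\|\mathbf v\|^p$, gives
$$\Lambda_t(\mathbf u)\ge\Lambda_t(\mathbf v)+\nabla\Lambda_t(\mathbf v)^T(\mathbf u-\mathbf v)+c\|\mathbf u-\mathbf v\|^p.\tag{10}$$
The gradient of $\ell_t$ is unbiased, and its supremum over $\mathcal U$ has bounded moments. We will twice use
$$\sup_{e\ge0}\,(C\eta e-ce^{p/2})\le C'\eta^{p/(p-2)},\qquad\frac{(1-\alpha)p}{p-2}=\alpha.\tag{11}$$

Consider $\mathbf v^{(j)}$ on one dyadic block of length $2^j$, in local time $t$. Fix $\mathbf u\in\mathcal U$ and put $e_t=E\|\mathbf v^{(j)}_t-\mathbf u\|^2$. The update and (10) give
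$$E\Lambda_t(\mathbf v^{(j)}_t)-\Lambda_t(\mathbf u)\le\tfrac12t^\alpha(e_t-e_{t+1})+Ct^{-\alpha}-ce_t^{p/2}.$$
Sum by parts, and use $t^\alpha-(t-1)^\alpha\le t^{\alpha-1}$ and (11). The regret on the block is at most $C\sum_{t\le2^j}t^{-\alpha}\le C2^{j(1-\alpha)}$.

Next consider the combination at level $j$. Write $\eta=\eta_j$, $z_t=z_t^{(j)}$, $q=S(z_t)$, and
$$\xi=\ell_t(\mathbf v_t^{(j)})-\ell_t(\mathbf w_t^{(j-1)}),\qquad r=\|\mathbf v_t^{(j)}-\mathbf w_t^{(j-1)}\|.$$
Let $E_t$ denote expectation given the past. Applying (10) at $\mathbf w_t^{(j)}$ toward both endpoints gives
$$\Lambda_t(\mathbf w_t^{(j)})-\Lambda_t(\mathbf w_t^{(j-1)})\le qE_t\xi-cq(1-q)r^p.\tag{12}$$

Extend $S$ by 0 to the left of $[0,1]$ and by 1 to the right, and put $U(z)=\int_0^zS$. Then $U(\Pi z)\le U(z)$, the derivative $S'$ is 6-Lipschitz, and $S'\le6\sqrt{S(1-S)}$. Taylor's formula yields
$$q\xi\le\frac{U(z_t)-U(z_{t+1})}{\eta}+3\eta\sqrt{q(1-q)}\,\xi^2+\eta^2|\xi|^3.$$
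Here $E_t\xi^2\le Cr^2$ and $E_t|\xi|^3\le C$. Because $p\ge4$, the quantity $e=\sqrt{q(1-q)}\,r^2$ satisfies $e^{p/2}\le q(1-q)r^p$, and also $\eta^2\le\eta^{p/(p-2)}$.

By (11) and (12), on any interval of length at most $2^j$, the expected loss of $\mathbf w^{(j)}$ exceeds that of $\mathbf w^{(j-1)}$ by at most
$$1/\eta+C2^j\eta^{p/(p-2)}\le C2^{j(1-\alpha)}.$$
The symmetry $S(1-z)=1-S(z)$ gives the same bound against $\mathbf v^{(j)}$.

Now partition any interval $I$ into at most $m$ segments, and descend the dyadic tree from its root. Consider a level-$j$ block that meets $I$.

- If it lies within one segment, compare $\mathbf w^{(j)}$ with $\mathbf v^{(j)}$, compare $\mathbf v^{(j)}$ with the reference, and stop. A level-0 block costs $O(1)$.
- Otherwise, compare $\mathbf w^{(j)}$ with $\mathbf w^{(j-1)}$ on its intersection with $I$, and pass to its halves.

At most $\min(2n2^{-j},2m+2)$ blocks are visited at level $j$, because a block is split only if it straddles a segment boundary. The total regret is therefore at most
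$$C\sum_j\min(n2^{-j},m)\,2^{j(1-\alpha)}\le Cn(n/m)^{-\alpha}.$$
This bounds $R(n,m)$, and with $m=1$ it bounds $R_{\rm A}(n)$.

**Step 4: Lower bound for $p=1$.** In all the lower bounds we may assume that $L=n/m$ exceeds a large constant $L_0$. Otherwise, replace $m$ by the smaller number $\lfloor n/L_0\rfloor$, which gives a lower bound $cn$. The claims for $R(n)$ and $R_{\rm A}(n)$ follow from $R_{\rm A}(n)\ge R(n)=R(n,1)$. From now on, $k$ is as in Lemma 3.

We build one prior with a hole around zero, where a small gain helps, and another with an atom at zero, which holds the Bayes rule there. Redefine $T=2\sqrt{\log k}$, and put
$$a=\frac1{10T},\qquad h=\frac{\log(1/a)}{4C_0k},\qquad u=\frac{h}{2\sqrt{\log(1/a)}}.$$
Then $ua=\Theta(\rho_1(L))$. The measure $\mu=\mu^+-\mu^-$ of Lemma 4a) satisfies
$$\sqrt a\int(1+k|x|)\,d|\mu|\le C_0a^{1/4}\le1/3.\tag{13}$$
Define
$$G_0=\sqrt a\,\mu^++\tfrac13\pi_h+w\pi_a,\qquad G_1=\sqrt a\,(\delta_0+\mu^-)+\tfrac13\pi_h+w\pi_a,$$
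where $w\in[1/3,2/3]$ makes both masses equal to one. These laws share their first $k$ moments.

We have $\psi_u(s)\le|s|+ue^{-s^2/(2u^2)}$, and $G_0$ has no mass in $(-h,h)$. Hence
$$\mathcal L(G_0)\le-u\int|x|\,dG_0+ua^{2(1-u)^2}\le-ua/4,\qquad\mathcal L(G_1)\le0.\tag{14}$$

To bound $\mathcal B(\bar G)$, put $\theta(y)=\int\sinh|xy|\,d\bar G(x)$. For $z\ge0$, symmetry shows that the right derivative of the convex function $F_{\bar G}(y,\cdot)$ at $z$ is at least
$$e^{-z^2/2}\,\bar G([-z,z])-\theta(y).$$
The mirror statement holds for $z\le0$. For $|y|\le T$, (13) gives
$$\theta(y)\le\sinh(a|y|)+|y|e^{KT}(h+1/k)\le2a|y|\le1/5,$$
because $e^{KT}(h+1/k)=k^{-1+o(1)}=o(a)$. There are now three ranges.

- If $|y|\le1/(4\sqrt a)$, the atom $\bar G(\{0\})=\sqrt a/2$ makes $z=0$ a minimizer, so the minimum is 0.
- If $1/(4\sqrt a)<|y|\le T$, the mass at $\pm h$ keeps a minimizer in $[-h,h]$, and the minimum is at least $-h$.
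- If $|y|>T$, the minimum is at least $-Ke^{K|y|}$.

It follows that
$$\mathcal B(\bar G)\ge-2he^{-1/(32a)}-k^{-2+o(1)}=-o(ua).$$
By (14) and Lemma 3, the regret per sample is at least $(1/8-o(1))ua$.

**Step 5: A nearly linear Bayes rule for $p>1$.** Let $H$ have the Laplace density $e^{-|\xi|}/2$, let $\beta=\Gamma(p+1)$, and let $0<a\le\min(1,K)$. Until $a$ is fixed in Step 6, constants do not depend on it.

The function $V(z)=\int|\xi-z|^pdH(\xi)$ solves $V''=V-|z|^p$, with $V(0)=\beta$ and $V'(0)=0$. Therefore
$$V(z)=\beta\cosh z-\int_0^z\sinh(z-t)|t|^p\,dt.$$
So the convex function $z\mapsto V(z)-\beta z\sinh y$ has derivative $O(|y|^{p+1})$ at $z=y$ as $y\to0$. Its second derivative is at least $\beta/2$ near zero.

Let $\Psi(y)$ be its value at $z=y$ minus its minimum. Then $\Psi(y)=O(|y|^{2p+2})$ near zero. Since $V(z)\ge|z|^p$, we also have $\Psi(y)\le Ce^{C|y|}$ everywhere. Thus $E\Psi(aZ)\le Ca^{2p+2}$.

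With $J(v)=EF^\circ_{H,\beta}(Z,vZ)$, this says
$$E\min_zF^\circ_{H,\beta}(Z,z)\ge J(a)-Ca^{2p+2}.\tag{15}$$
Moreover, $J''\le C$ on $[0,2]$. For $0<\epsilon\le a$, the gains $v_0=a-\epsilon$ and $v_1=a+\epsilon$ therefore satisfy
$$\tfrac12[J(v_0)+J(v_1)]\le J(a)+C\epsilon^2.\tag{16}$$

**Step 6: Lower bounds for $p>1$.** We split the prior of Step 5 into two that prefer different gains.

*Even $p$.* Put $\beta_0=\beta/2$ and $\beta_1=3\beta/2$. Since $E[Z\sinh(aZ)]\ge a$, (16) gives
$$\frac12\sum_{j=0,1}EF^\circ_{H,\beta_j}(Z,v_jZ)\le J(a)+C\epsilon^2-\beta a\epsilon/2.$$
With $\epsilon$ a small multiple of $a$, this is at most $J(a)-ca^2$. Fix $a$ so small that this is strictly below the right side of (15).

Let $H'$ be $H$ conditioned on $[-K/s,K/s]$, and put $G_j=G(s,H',\beta_j)$. Then $\bar G=G(s,H',\beta)$. By Lemma 5, for small $s$, the right side of (4) is at least $(c-C\tau)s^p$.

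The two one-sample densities are at least $e^{-K^2/2}\phi(y)$ and differ by at most $Cs^{p-1}e^{K|y|}\phi(y)$. Their $\chi^2$ divergence is thus $O(s^{2p-2})$, and Pinsker's inequality gives $\tau\le C\sqrt L\,s^{p-1}$. Taking $s$ to be a small multiple of $L^{-1/(2p-2)}$ gives regret at least $cnL^{-p/(2p-2)}$.

*Non-even $p$.* The function $\psi_1$ is real analytic. It is not a polynomial, because $\psi_1(\xi)/|\xi|^p\to1$ as $\xi\to\pm\infty$. Hence $\psi_1''$ has a nonzero residual after projection in $L^2[-1,1]$ onto the polynomials of degree at most $\lfloor p\rfloor$. Let $\chi$ be a positive multiple of this residual with $|\chi|\le1/6$, extended by zero. It is an even function.

Put $\Xi(r)=\int\psi_r\chi$. The heat equation $\partial_r\psi_r=r\psi_r''$ gives
$$\Xi'(1)=\int\psi_1''\chi>0.$$
Let $\nu$ have density $\chi(\xi/a)$, and put $H_j=H+(-1)^j\nu$. These are probability laws, since $e^{-1}/2>1/6$. By scaling,
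$$EF^\circ_{H_j,\beta}(Z,vZ)=J(v)+(-1)^ja^{p+1}\big[\Xi(v/a)-\Xi(0)\big].$$
For small $\epsilon/a$, (16) therefore gives
$$\frac12\sum_{j=0,1}EF^\circ_{H_j,\beta}(Z,v_jZ)\le J(a)+C\epsilon^2-\tfrac12\Xi'(1)a^p\epsilon.$$
With $\epsilon$ a small multiple of $a^p$, this is at most $J(a)-ca^{2p}$. Again fix $a$ so small that this is strictly below the right side of (15).

It remains to hide $\nu$ from the estimator. Put $s=c_1/k$. Apply Lemma 4b) to the image of $\nu$ under $\xi\mapsto s\xi$, and scale back. We obtain a symmetric $\mu$ on $[-K/s,K/s]$ that matches the moments of $\nu$ through order $k$ and satisfies
$$\int(1+|\xi|)^p\,d|\mu|\le C_0c_1^{\lfloor p\rfloor+1-p}.$$
Let $H'_j$ be the normalization of the nonnegative measure
$$H|_{[-K/s,K/s]}+|\mu|+(-1)^j(\nu-\mu).$$
The two normalizing constants agree, so the laws $G_j=G(s,H'_j,\beta)$ share their first $k$ moments.

As $c_1\to0$, we have $s\to0$, $H_j'\to H_j$ and $(H_0'+H_1')/2\to H$ in the sense of Lemma 5, uniformly over large $k$. We can therefore fix $c_1$ so that
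$$\mathcal B(\bar G)-\tfrac12[\mathcal L(G_0)+\mathcal L(G_1)]\ge cs^p.$$
By Lemma 3, the regret per sample is at least $cs^p-K^p/L\ge c'\rho_p(L)$. This completes the proof. ∎

## IV. An Example with Bounded Noise

The filters in [1]–[3] work for bounded noise of which only the variance is known. In place of simulations, we give an exactly solvable example showing that this feature is also special to the square. The argument resembles the symmetrization of arbitrarily varying channels [15].

*Proposition 1:* Let $K>1$, $p\ge1$ and $p\ne2$. There are two bounded, symmetric, unit-variance noise laws such that every estimator has $R(n)\ge cn$ for some signal under one of them.

*Proof:* Fix $v\in(1,K]$. Let $A\sim\pi_1$ and $B\sim(1-v^{-2})\delta_0+v^{-2}\pi_v$ be independent. Toss one fair coin. On heads, draw the signal i.i.d. as $A$ and the noise i.i.d. as $B$. On tails, exchange their roles.

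Given all observations, $X_t$ and $Y_t-X_t$ have the same law. By convexity, $Y_t/2$ is a Bayes estimator. Its risk is $r(1/2)$, where
$$r(u)=E|(1-u)A-uB|^p.$$
The one-tap filter $u$ has risk $r(u)$ on heads and $r(1-u)$ on tails. So the average regret is at least $n[r(1/2)-\min r]$.

Direct differentiation gives
$$r'(1/2)=-p\,2^{1-p}(1-v^{-2})\left[1-\frac{(v-1)^{p-2}+(v+1)^{p-2}}2\right].$$
For $p\ne2$, the bracket is strictly monotone in $v$. We can thus choose $v$ with $r'(1/2)\ne0$. ∎

For example, take $p=1$ and $v=K=2$. Then $r(1/2)=5/8$ and $r(1)=1/2$. On average over the two cases, every estimator has at least 25% more absolute error than the best FIR filter, however long the signal is.

## V. Concluding Remarks

We have determined the order of the ordinary, adaptive and switching regret of universal FIR filtering in Gaussian noise for every power loss with $p\ge1$ other than the square. Even powers admit unbiased loss estimates but have polynomial regret. All remaining powers have regret within a polylogarithmic factor of $n$. The constants depend on $p$, $d$ and $K$ and were not optimized. Two questions remain: the rates for known non-Gaussian noise, and whether, for non-even $p$, one filter attains the optimal order for all $m\le n$ simultaneously.
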